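\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setcitestyle{authoryear,open={(},close={)}}
\newcommand{\grec}{\widehat\gamma_n^{\,\mathrm{rec}}}

\title{Exact Minimax Bounds for Estimating an Extreme Value Index $\gamma\ge 1/2$ from Three CVaR Order Statistics or One Pickands Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pickands estimator based on the Conditional Value-at-Risk (CVaR) is known to be asymptotically normal at the usual rate when the extreme value index satisfies $\gamma<1/2$. This paper shows that no choice of levels and no recalibration extends that rate to $\gamma\ge1/2$. We consider all functions of the CVaR-based Pickands ratio, and all estimators that read three CVaR order statistics at sequentially chosen levels. If the upper fraction $m/n$ of the distribution is generalized Pareto with unknown location and scale, their local minimax error has order $\sqrt{\log m/m}$ for $\gamma=1/2$, $m^{\gamma-1}$ for $1/2<\gamma<1$, $(\log m)^{-2}$ for $\gamma=1$ and $(\log m)^{-1}$ for $\gamma>1$. In each case we find the exact asymptotic minimax coverage probability. It is attained, with suitable levels and a deterministic shift, by an explicit recalibration of the CVaR-based Pickands estimator. With the usual levels, this recalibration is consistent for every real $\gamma$. Four CVaR order statistics, combined differently, restore the rate $m^{-1/2}$.
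\end{abstract}

\section{Introduction}

Consider $n$ independent observations from a distribution function $F$, and put $U(t):=F^{-1}(1-1/t)$. We write $F\in\mathscr D(G_\gamma)$ when $F$ is in the domain of attraction of the extreme value distribution with index $\gamma\in\mathbb R$. Equivalently, for some positive function $a_0$,
\[
\lim_{t\to\infty}\frac{U(t/y)-U(t)}{a_0(t)}=h_\gamma(y):=\frac{y^{-\gamma}-1}{\gamma},\qquad y>0,
\]
with $h_0(y):=-\log y$. For $y<1$, the limit is the quantile of order $1-y$ of the generalized Pareto distribution (GPD).

Denote the ordered sample by $X_1\ge\dots\ge X_n$. \citet{pickands} estimated $\gamma$ from the ratio of two spacings between three of these order statistics. His estimator is location and scale invariant, and under a second-order condition it is asymptotically normal for every real $\gamma$ \citep{dekkers}. \citet{yun} allowed more general levels. \citet{chen} then replaced the order statistics by the CVaR order statistics $Y_k:=k^{-1}\sum_{i\le k}X_i$, which gives
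\begin{equation}\label{eq:cvar}
\widehat\gamma_{n,k}(u,v):=\frac1{\log v}\log\frac{Y_k-Y_{[uk]}}{Y_{[vk]}-Y_{[uvk]}},\qquad u,v>0,\quad u,v\ne1,
\end{equation}
and proved consistency for $\gamma<1$. \citet{lp1} established asymptotic normality for $\gamma<1/2$. For $u=v=2$, where \eqref{eq:cvar} reads only three CVaR order statistics, they reported a large reduction in variance relative to the Pickands estimator. The smoothed estimators of \citet{lp2} were analyzed under the same two restrictions on $\gamma$.

These results leave open whether the restrictions come from the formula \eqref{eq:cvar} or from the statistics it uses. Other levels, or another function of the same statistics, might do better for heavy tails. We show that the two restrictions are of different kinds. The restriction $\gamma<1$ comes from the formula, and an explicit recalibration removes it. The restriction $\gamma<1/2$ comes from a lack of information. For each $\gamma\ge1/2$ we determine the exact local asymptotic minimax bound, in the GPD tail model with unknown location and scale, for all functions of the ratio in \eqref{eq:cvar} and for all estimators that read three CVaR order statistics.

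The limit behavior of sums of extreme values is classical; see \citet{lepage}, \citet{chm} and \citet{cm}. Our limit variables come from this theory. Logarithmically consistent estimators based on the growth of the maximum or of a sum go back to \citet{dhr} and \citet{ms}. \citet{landsman} showed that the Fisher information in additive statistics can grow nonlinearly when moments are lacking. Lower bounds for estimators with access to the whole sample are due to \citet{hw} and \citet{drees98,drees01}, among others, and we borrow from them the idea of changing the index only above a high threshold. Those bounds have order $m^{-1/2}$ for $m$ effective tail observations, so they do not detect the loss found here. \citet{tw} estimate a Pareto exponent from top income shares, which are normalized CVaR order statistics. They discard the top group to avoid its infinite variance, and our four-level estimator is a location invariant version of that device. To our knowledge, the lower bound below, which is uniform over all levels, and its attainment are new.

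Section \ref{sec:cond} sets out the estimators and conditions. Section \ref{sec:lower} states the lower bound, and Section \ref{sec:upper} shows that it is exact. Section \ref{sec:four} treats four levels and gives optimal rates under a second-order condition. Section \ref{sec:concl} concludes, and the proofs are in the appendix.

\section{The CVaR-based Estimators and Conditions}\label{sec:cond}

\subsection{The Class of Estimators}

A \emph{design} is a quadruple $(a,b,c,d)$ in $\{1,\dots,n\}$ with $a<b<d$ and $a<c<d$. Its \emph{Pickands ratio} is
\[
R:=\frac{Y_a-Y_b}{Y_c-Y_d}.
\]
The design has three levels when $b=c$. Let $\mathscr T_n$ consist of the following estimators.
\begin{enumerate}
\item \emph{Ratio estimators}: $t(R)$, for any design and any measurable function $t$.
\item \emph{Three-query estimators}: choose $k_1$ and read $Y_{k_1}$, then choose $k_2$ and read $Y_{k_2}$, then choose $k_3$ and read $Y_{k_3}$, and finally output a number. Each choice, and the output, is a measurable function of the values already read.
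\end{enumerate}
For any fixed $u,v$ and large $k$, the estimator \eqref{eq:cvar} is a ratio estimator, after relabeling the levels. Three-query estimators need not be location or scale invariant.

\subsection{Tail and Design Conditions}

Throughout, $m=m(n)\to\infty$ and $m\le n$. Let $\mathscr P_{n,m}(\theta)$ be the set of all $F$ such that, for some $\mu\in\mathbb R$ and $\sigma>0$,
\[
F^{-1}(1-y)=\mu+\sigma h_\theta(y),\qquad 0<y<m/n.
\]
This is the exact peaks-over-threshold model with $m$ expected exceedances. For $m=n$ it is the GPD location-scale family. The lower bound is proved in this model. For the upper bounds, the distribution may depend on $n$ and needs to follow the model only approximately.

\begin{condition}\label{c:tail}
The sample comes from $F_n$, with tail quantile function $U_n$. There are $\theta_n,\mu_n\in\mathbb R$, $\sigma_n>0$ and $\varepsilon_n\ge0$ such that, for every $\eta>0$,
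\[
\sup_{0<y<1}y^{\max(\theta_n,0)+\eta}\left|\frac{U_n(n/(my))-\mu_n}{\sigma_n}-h_{\theta_n}(y)\right|=O(\varepsilon_n).
\]
\end{condition}

If $F_n\in\mathscr P_{n,m}(\theta_n)$, this holds with $\varepsilon_n=0$. If $m/n\to0$ and a fixed $F$ satisfies the usual second-order condition with rate function $A$, it holds with $\theta_n=\gamma$ and $\varepsilon_n=|A(n/m)|$ \citep[Theorem 2.3.6]{dhf}.

\begin{condition}\label{c:design}
The designs satisfy $\liminf a/m>0$, $(m-d)/\sqrt m\to\infty$ and $\omega_n\sqrt{\log m}\to\infty$, where $\omega_n:=(cd-ab)/m^2$.
\end{condition}

We call the designs \emph{proportional} if $(a,b,c,d)/m\to(t_1,t_2,t_3,t_4)$ with $0<t_1<t_2<t_4<1$ and $t_1<t_3<t_4$. Proportional designs satisfy Condition \ref{c:design}. So does the three-level design
\begin{equation}\label{eq:design}
a=m-3k,\quad b=c=m-2k,\quad d=m-k,\qquad k=\bigl[\tfrac14m(\log m)^{-1/4}\bigr],
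\end{equation}
for which $a/m\to1$.

\section{The Minimax Lower Bound}\label{sec:lower}

Let $\Pi$ be a unit rate Poisson process, let $Z_{1/2}$ be standard normal, and put
\[
Z_\gamma:=\begin{cases}
\gamma\int_0^\infty\bigl(\Pi(s)-s\mathbf 1_{\{s>1\}}\bigr)s^{-\gamma-1}ds,&1/2<\gamma\le1,\\[3pt]
\gamma\int_0^\infty\Pi(s)s^{-\gamma-1}ds,&\gamma>1.
\end{cases}
\]
The variable $Z_\gamma$ is stable with index $1/\gamma$, and it is positive when $\gamma>1$. Define the rate $r_m$ and the variable $L_\gamma$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Index&$r_m$&$L_\gamma$\\
\midrule
$\gamma=1/2$&$\frac12\sqrt{(\log m)/m}$&$Z_{1/2}$\\
$1/2<\gamma<1$&$\gamma^{-1}(1-\gamma)^2m^{\gamma-1}$&$Z_\gamma$\\
$\gamma=1$&$2(\log m)^{-2}$&$Z_1$\\
$\gamma>1$&$(\log m)^{-1}$&$\log\{(\gamma-1)Z_\gamma/\gamma\}$\\
\bottomrule
\end{tabular}
\end{center}
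Since $L_\gamma$ may have infinite variance, we measure accuracy by the local minimax coverage probability
\[
\mathscr C_n(H,x):=\sup_{T\in\mathscr T_n}\ \inf_{|\theta-\gamma|\le Hr_m}\ \inf_{F\in\mathscr P_{n,m}(\theta)}P_F\bigl(|T-\theta|\le xr_m\bigr).
\]
The estimator $T$ may depend on $n,m,\gamma,H$ and $x$, and its levels may lie anywhere in $\{1,\dots,n\}$.

\begin{theorem}[Lower Bound]\label{t:lower}
For every $\gamma\ge1/2$ and $x>0$,
\[
\lim_{H\to\infty}\limsup_{n\to\infty}\mathscr C_n(H,x)\le Q_\gamma(x):=\sup_{z\in\mathbb R}P(|L_\gamma-z|\le x).
\]
\end{theorem}

As $Q_\gamma(x)\to0$ for $x\downarrow0$, no sequence of estimators in $\mathscr T_n$ has error $o_p(r_m)$ locally uniformly. In particular, none has the rate $m^{-1/2}$.

\begin{remark}
The reason can be seen informally. For a Pareto tail with index $\theta>1/2$, $\theta\ne1$, and for large $k$,
\[
Y_k\approx\mu+\sigma\left(\frac{k^{-\theta}}{1-\theta}+\frac Zk\right),
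\]
where the stable variable $Z$ comes from the largest few observations and is the same for all $k$. Three values cannot separate the four unknowns $\mu,\sigma,\theta,Z$, so a small change in $\theta$ can be imitated by a change in $Z$. The proof shows that, for every design, a change of $hr_m$ in the index amounts asymptotically to a shift of $L_\gamma$ by at most $h$.
\end{remark}

\section{The Recalibrated CVaR-based Pickands Estimator}\label{sec:upper}

Given a design, define $\grec$ as the solution $\theta$ of
\begin{equation}\label{eq:rec}
\varphi(\theta):=\frac{a^{-\theta}-b^{-\theta}-\theta(a^{-1}-b^{-1})}{c^{-\theta}-d^{-\theta}-\theta(c^{-1}-d^{-1})}=R,
\end{equation}
where $\varphi$ is extended by continuity to $\theta=0$ and $\theta=1$. By Lemma \ref{l:kernel}, there is exactly one solution if the sample has no ties. When there is none, we set $\grec=0$.

Suppose that $c=va$ and $d=vb$. Dropping the two terms linear in $\theta$ turns $\varphi(\theta)$ into $v^\theta$ and gives back \eqref{eq:cvar}. For such designs $R\le v$ always holds, so \eqref{eq:cvar} never exceeds $1$. The linear terms remove this ceiling.

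\begin{theorem}[Universal Consistency]\label{t:cons}
Let $F\in\mathscr D(G_\gamma)$ with $\gamma\in\mathbb R$. Fix $u,v>1$ and use the design $(k,[uk],[vk],[uvk])$, where $k\to\infty$ and $k/n\to0$. Then $\grec\to\gamma$ in probability. If $\gamma<1/2$, then also $\grec-\widehat\gamma_{n,k}(u,v)=o_p(k^{-1/2})$.
\end{theorem}

Thus the recalibration keeps the normal limit of \eqref{eq:cvar} for $\gamma<1/2$. The next theorem covers the remaining indices.

\begin{theorem}[Limit Distribution]\label{t:upper}
Let $\gamma\ge1/2$, and let Conditions \ref{c:tail} and \ref{c:design} hold with $\theta_n=\gamma+O(r_m)$.
\begin{enumerate}
\item[(i)] Suppose that $\varepsilon_n=O(m^{-1/2})$ and, in case $\gamma<1$, that $a/m\to1$. Then
\[
(\grec-\theta_n)/r_m\xrightarrow{d}L_\gamma.
\]
\item[(ii)] If $\gamma<1$, the designs are proportional and $\varepsilon_n=O(r_m)$, then $\grec-\theta_n=O_p(r_m)$.
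\end{enumerate}
\end{theorem}

\begin{corollary}[Exact Minimax Bound]\label{c:exact}
For every $\gamma\ge1/2$ and $x>0$,
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\mathscr C_n(H,x)=\lim_{H\to\infty}\limsup_{n\to\infty}\mathscr C_n(H,x)=Q_\gamma(x).
\]
The bound is attained by $\grec-zr_m$ with the design \eqref{eq:design}, where $z$ maximizes $P(|L_\gamma-z|\le x)$.
\end{corollary}

For $1/2\le\gamma<1$, the original estimator also attains the bound after a shift, if $u$ and $v$ decrease to $1$ slowly enough.

\begin{corollary}\label{c:orig}
In Theorem \ref{t:upper}(i), let $\gamma<1$ and suppose that $(a,b,c,d)=(a,u_na,v_na,u_nv_na)$. Then $(\widehat\gamma_{n,a}(u_n,v_n)-\theta_n)/r_m$ converges in distribution to $L_\gamma$ if $\gamma=1/2$, and to $L_\gamma-\gamma/(1-\gamma)$ if $\gamma>1/2$.
\end{corollary}

One such design is $a=k^2$, $b=c=k(k+l)$, $d=(k+l)^2$, with $l=[\sqrt m(\log m)^{-1/4}]$ and $k=[\sqrt m]-2l$.

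\section{Four Levels and Optimal Rates}\label{sec:four}

Theorem \ref{t:lower} fails if a fourth query is allowed. Let
\[
\widetilde\gamma_{n,k}:=\frac1{\log2}\log\frac{3Y_{2k}-Y_k-2Y_{4k}}{3Y_{4k}-Y_{2k}-2Y_{8k}}.
\]
The $k$ largest observations cancel from both the numerator and the denominator, so the analysis is routine. Let $K$ be the function that is linear on $[1,2]$ and $[2,4]$, with $K(1)=K(4)=0$ and $K(2)=1$.

\begin{theorem}\label{t:four}
Let Condition \ref{c:tail} hold with $\theta_n\to\gamma\in\mathbb R$, and let $k=[m/9]$. If $\varepsilon_n=O(m^{-1/2})$, then $\widetilde\gamma_{n,k}-\theta_n=O_p(m^{-1/2})$. If $\varepsilon_n=o(m^{-1/2})$, then
\[
\sqrt k(\widetilde\gamma_{n,k}-\theta_n)\xrightarrow{d}\frac{\int_1^4K'(t)t^{-\gamma-1}\{W(t)-W(2t)/2\}\,dt}{\log2\int_1^4K(t)t^{-\gamma-1}dt},
\]
where $W$ is a standard Brownian motion. The limit is a centered normal variable.
\end{theorem}

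The estimator $\widehat\gamma_{n,k}(2,4)$ reads the same four statistics as $\widetilde\gamma_{n,k}$. For $\gamma\ge1/2$ it therefore loses information when it reduces them to the Pickands ratio.

We can also express the loss in terms of $n$. Fix $\beta,B>0$. Let $\mathscr H(\theta)$ be the class of $F$ with a locally absolutely continuous quantile function such that, for some $\sigma>0$,
\[
-\frac{d}{dy}F^{-1}(1-y)=\sigma y^{-\theta-1}e^{g(y)},\qquad|g(y)|\le By^\beta,\qquad0<y<1.
\]
Put
\[
r_n^*:=\begin{cases}
((\log n)/n)^{\beta/(1+2\beta)},&\gamma=1/2,\\
n^{-\beta(1-\gamma)/(\beta+1-\gamma)},&1/2<\gamma<1,\\
(\log n)^{-2},&\gamma=1,\\
(\log n)^{-1},&\gamma>1.
\end{cases}
\]

\begin{corollary}\label{c:hall}
Let $\gamma\ge1/2$. Then
\[
\lim_{x\downarrow0}\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{T\in\mathscr T_n}\ \inf_{|\theta-\gamma|\le Hr_n^*}\ \inf_{F\in\mathscr H(\theta)}P_F(|T-\theta|\le xr_n^*)=0.
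\]
There are three-level designs and integers $k=k(n)$ such that, for all sequences $\theta_n=\gamma+O(r_n^*)$ and $F_n\in\mathscr H(\theta_n)$,
\[
\grec-\theta_n=O_p(r_n^*),\qquad\widetilde\gamma_{n,k}-\theta_n=O_p(n^{-\beta/(1+2\beta)}).
\]
\end{corollary}

The last rate is the classical one of \citet{hw}. For example, when $\beta=1$ and $\gamma=3/4$, the best rate from three CVaR order statistics is $n^{-1/5}$, while four give $n^{-1/3}$.

\section{Conclusion}\label{sec:concl}

The range $\gamma<1/2$ of \citet{lp1} cannot be enlarged at the rate $m^{-1/2}$ by any function of one Pickands ratio or of three CVaR order statistics. For every $\gamma\ge1/2$ we have found the exact local minimax accuracy of these estimators in the GPD tail model, together with an estimator that attains it. The bound requires unknown location and scale. It does not apply to estimators that combine several ratios or choose their levels from the full sample, and we have not determined the best constant for $\gamma<1/2$.

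\appendix
\section{Proofs}

We use the following standard fact several times.
\begin{quote}
(LR) If two probability measures on the line have densities proportional to $k_1$ and $k_2$ with respect to a common measure, and $k_2/k_1$ is nondecreasing on $\{k_1+k_2>0\}$, then the second is stochastically larger.
\end{quote}

For a design, put $K_{a,b}(s):=\min\{s,\,a(b-s)_+/(b-a)\}$, $K_1:=K_{a,b}$ and $K_2:=K_{c,d}-K_{a,b}$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_iK_{a,b}(i)(X_i-X_{i+1})=\sum_{i\le a}X_i-\frac a{b-a}\sum_{a<i\le b}X_i=\frac{Y_a-Y_b}{a^{-1}-b^{-1}}.
\end{equation}
With $M_l:=\sum_iK_l(i)(X_i-X_{i+1})$ for $l=1,2$, it follows that
\begin{equation}\label{eq:RM}
R=\frac{a^{-1}-b^{-1}}{c^{-1}-d^{-1}}\cdot\frac{M_1}{M_1+M_2}.
\end{equation}
Observing $R$ is therefore the same as observing $M_1/M_2$.

\begin{lemma}\label{l:kernel}
(i) On $[0,a]$ we have $K_1(s)=s$ and $K_2(s)=0$, and $K_1(s)\le\min(s,a)$ everywhere. The function $K_2$ is concave on $[a,d]$, positive on $(a,d)$ and zero elsewhere. The ratio $K_2/K_1$ is nondecreasing on $(0,d)$.

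(ii) The function
\[
\psi(\theta):=\int_1^\infty K_1(s)s^{-\theta-1}ds\Big/\int_1^\infty K_2(s)s^{-\theta-1}ds
\]
is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and \eqref{eq:rec} is equivalent to $\psi(\theta)=M_1/M_2$.
\end{lemma}

\begin{proof}
(i) On $[a,d]$, $K_{c,d}$ is concave and $K_{a,b}$ is convex. Also $K_2(a)=K_2(d)=0$ and $K_2(c)\ge c-a>0$. On $[a,b)$, the ratio $K_{c,d}/K_{a,b}$ is the minimum of positive multiples of the increasing functions $s/(b-s)$ and $(d-s)/(b-s)$. On $[b,d)$ it is infinite. The other claims are immediate.

(ii) Let $E_{l,\theta}$ denote expectation under the density proportional to $K_l(s)s^{-\theta-1}$ on $(1,\infty)$. These two laws are distinct, so (LR) gives
\begin{equation}\label{eq:deriv}
(\log\psi)'(\theta)=E_{2,\theta}\log s-E_{1,\theta}\log s>0.
\end{equation}
We have $\psi(+\infty)=\infty$ because $K_1(1)=1$ and $K_2(1)=0$, and $\psi(-\infty)=0$ because $b<d$. The equivalence follows from \eqref{eq:RM} and the identity
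\[
\int_1^\infty K_{a,b}(s)s^{-\theta-1}ds=\frac{a^{-\theta}-b^{-\theta}-\theta(a^{-1}-b^{-1})}{\theta(1-\theta)(a^{-1}-b^{-1})}.\qedhere
\]
\end{proof}

Let $\Gamma_i$ be the arrival times of $\Pi$ and put $\xi_i:=n\Gamma_i/\Gamma_{n+1}$ for $i\le n$. These are uniform order statistics on $(0,n)$, so we may take $X_i=U(n/\xi_i)$. With $N(s):=\#\{i:\xi_i\le s\}$, we have
\[
E|N(s)-s|\le\sqrt s\quad(0<s\le n),\qquad E|\xi_i-i|\le2\sqrt i.
\]
By the strong law of large numbers, the event
\[
\Omega_C:=\{i/C\le\xi_i\le Ci\text{ for all }i\le n\}
\]
has probability tending to $1$ as $C\to\infty$, uniformly in $n$. Statements in probability may therefore be proved on $\Omega_C$, for each fixed $C\ge1$. On this event $N(s)\le Cs$.

For $1\le j<n$, define
\[
\tau:=\xi_{j+1},\qquad\Xi:=(\xi_i)_{i>j},\qquad S_j(\theta):=\sum_{i\le j}\bigl\{(\xi_i/\tau)^{-\theta}-1\bigr\}.
\]
The sum $S_j(\theta)$ is independent of $\Xi$. It is distributed as a sum of $j$ independent copies of $V^{-\theta}-1$, where $V$ is uniform on $(0,1)$.

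Put $j_m:=[m/\log^4m]$ and $q_m:=\sqrt{\log m}$ if $\gamma=1/2$, and $j_m:=[\log m]$ and $q_m:=1$ if $\gamma>1/2$. Put $p_m:=\gamma\int_1^{j_m}s^{-\gamma}ds$ if $\gamma\le1$, and $p_m:=0$ if $\gamma>1$. Direct computation gives
\begin{equation}\label{eq:small}
j_mr_m^2\to0,\qquad r_m\log j_m\to0,\qquad p_mj_m^{-1/2}=o(q_m).
\end{equation}
For $\gamma\le1$ it also gives, with $\ell(s):=\max\{\log(m/s),0\}$,
\begin{equation}\label{eq:Im}
r_m(1+p_m)\log m\to0,\qquad I_m:=\gamma\int_1^ms^{-\gamma}\ell(s)\,ds\sim\frac{q_m}{r_m}.
\end{equation}

\begin{lemma}\label{l:top}
Let $\gamma\ge1/2$, $\theta=\gamma+O(r_m)$ and $j=j_m$. Then $Z^{(n)}:=(j^{-\gamma}S_j(\theta)-p_m)/q_m$ converges to $Z_\gamma$ in total variation. Also, $S_1(\theta)$ converges to $S_1(\gamma)$ in total variation.
\end{lemma}

\begin{proof}
The variable $\log V^{-\theta}$ is exponential with mean $\theta$. The Kullback--Leibler divergence between $j$ copies of $V^{-\theta}$ and $j$ copies of $V^{-\gamma}$ is thus $O(jr_m^2)=o(1)$. By Pinsker's inequality this proves the second claim, and reduces the first to $\theta=\gamma$.

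For $\gamma=1/2$, the summands have mean $1$, and their second moment truncated at $y$ is asymptotic to $2\log y$. Hence $(S_j(\gamma)-j)/\sqrt{j\log j}$ is asymptotically standard normal. Here $p_m=\sqrt j-1$ and $\log j\sim\log m$, so $Z^{(n)}$ converges weakly to $Z_{1/2}$. For $\gamma>1/2$, weak convergence follows from
\[
S_j(\gamma)=\Gamma_{j+1}^\gamma\,\gamma\int_0^{\Gamma_{j+1}}\Pi(s)s^{-\gamma-1}ds,
\]
together with $\Gamma_{j+1}/j=1+O_p(j^{-1/2})$ and \eqref{eq:small}.

Gnedenko's local limit theorem \citep[Theorem 4.3.1]{il} states that if normalized sums of i.i.d.\ variables with a bounded density converge weakly to a nondegenerate stable law, normal laws included, then their densities converge uniformly. Scheff\'e's lemma now gives convergence in total variation.
\end{proof}

\begin{lemma}\label{l:loc}
Let $L$ have a bounded density $f$, and let $h$ be uniform on $[0,H]$ and independent of $L$. For all $\lambda\in[0,1]$, all $D>0$ and all measurable $t$,
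\[
P(|t(L+\lambda h)-h|\le x)\le\sup_zP(|L-z|\le x)+P(|L|>D)+4Dx\|f\|_\infty/H.
\]
\end{lemma}

\begin{proof}
Let $J:=\sup_z\int_{-x}^xf(z+\lambda y)\,dy$. Then $\lambda J\le\sup_zP(|L-z|\le x)$ and $J\le2x\|f\|_\infty$. The part of the event on which $|L|\le D$ has probability at most
\[
\frac1H\int_{-D}^{\lambda H+D}\int_{|h-t(o)|\le x}f(o-\lambda h)\,dh\,do\le\frac{(\lambda H+2D)J}H.\qedhere
\]
\end{proof}

The lemma applies to $L_\gamma$. Indeed, stable densities are bounded, and for $\gamma>1$ the density of $Z_\gamma$ is $O(z^{-1-1/\gamma})$ as $z\to\infty$.

The next lemma is a version of the Hunt--Stein averaging argument that allows sequential choices.

\begin{lemma}\label{l:adapt}
Fix $n\ge3$ and $\epsilon>0$, a measurable family of continuous distributions $F_\theta$, and a prior $\pi$ on $\theta$. Let $P_{\theta,\mu,\sigma}$ refer to a sample from $F_\theta$ transformed by $y\mapsto\mu+\sigma y$. Every $T\in\mathscr T_n$ satisfies
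\[
\int\inf_{\mu,\sigma}P_{\theta,\mu,\sigma}(|T-\theta|\le\epsilon)\,\pi(d\theta)\le\sup_{\text{designs}}\ \sup_t\int P_{\theta,0,1}(|t(R)-\theta|\le\epsilon)\,\pi(d\theta).
\]
\end{lemma}

\begin{proof}
For ratio estimators this follows from the invariance of $R$. For a three-query estimator we may assume that no level is repeated. Draw $\theta$ from $\pi$, $\log\sigma$ uniformly from $[0,l]$, and $\mu$ uniformly from $[0,e^{2l}]$, independently. Let $\pi_l$ be the law of $(\mu,\log\sigma)$, and write $Y_k=\mu+\sigma Y_k^\circ$.

Fix an ordered triple $\mathbf k=(k_1,k_2,k_3)$ of distinct levels, and let $R_{\mathbf k}$ be the Pickands ratio of the corresponding three-level design. Put
\[
w_{\mathbf k}:=\bigl(Y_{k_1},\ \log|Y_{k_1}-Y_{k_2}|\bigr).
\]
Given $\theta$ and the untransformed sample, the total variation distance between the law of $w_{\mathbf k}$ and $\pi_l$ is at most
\[
e^{-l}|Y_{k_1}^\circ|+l^{-1}\bigl|\log|Y_{k_1}^\circ-Y_{k_2}^\circ|\bigr|.
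\]
By bounded convergence, the law of $(\theta,R_{\mathbf k},w_{\mathbf k})$ is therefore within $o(1)$, as $l\to\infty$, of the product of the law of $(\theta,R_{\mathbf k})$ and $\pi_l$.

Let $E_{\mathbf k}$ be the set of $(y,s)\in\mathbb R^2$ such that $T$ asks for $k_1,k_2,k_3$ when its first two answers are $y$ and $y+\operatorname{sign}(k_1-k_2)e^s$. These finitely many sets partition $\mathbb R^2$, and $T$ asks for $\mathbf k$ exactly when $w_{\mathbf k}\in E_{\mathbf k}$. The three answers are then determined by $(w_{\mathbf k},R_{\mathbf k})$, so $T=t_{\mathbf k}(w_{\mathbf k},R_{\mathbf k})$ for a measurable $t_{\mathbf k}$. The average success probability of $T$ is thus
\[
\sum_{\mathbf k}\int_{E_{\mathbf k}}P\bigl(|t_{\mathbf k}(w,R_{\mathbf k})-\theta|\le\epsilon\bigr)\,\pi_l(dw)+o(1).
\]
Each integrand is bounded by the right side of the claim. Let $l\to\infty$.
\end{proof}

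\noindent\textbf{Proof of Theorem \ref{t:lower}}
\begin{proof}
\emph{Step 1: the alternatives.} For $h\in[0,H]$, put
\[
\delta:=hr_m,\qquad\theta:=\gamma+\delta,\qquad w(s):=e^{\delta\ell(s)},
\]
and let $\nu(ds):=\gamma s^{-\gamma-1}ds$ on $(0,n)$. Define $F_h$ by
\begin{equation}\label{eq:alt}
U(n/s)=\int_s^nw\,d\nu,\qquad0<s<n.
\end{equation}
For $s<m$ the integrand has density $\gamma m^\delta s^{-\theta-1}$. Hence $F_h$ and all its increasing affine images belong to $\mathscr P_{n,m}(\theta)$.

Let $f$ be the density of $L_\gamma$. We show that, for every sequence of designs, every sequence of functions $t_n$ and every $D>0$,
\begin{multline}\label{eq:bayes}
\limsup_{n\to\infty}\frac1H\int_0^HP_{F_h}(|t_n(R)-h|\le x)\,dh\\
\le Q_\gamma(x)+P(|L_\gamma|>D)+\frac{2x+4Dx\|f\|_\infty}H.
\end{multline}
By Lemma \ref{l:adapt}, the theorem then follows on letting $H\to\infty$ and then $D\to\infty$.

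Passing to subsequences, we may assume that one of two cases holds for all $n$. In \emph{Case I}, $a\ge j_m$, and we take $j=j_m$. In \emph{Case II}, $a<j_m$, and we take $j=1$. In both cases $j\le a$, and $\tau<m$ with probability tending to $1$.

\emph{Step 2: a decomposition.} Under \eqref{eq:alt} we have $M_l=\int K_l(N)w\,d\nu$. Let $M_2^0:=\int K_2(N)\,d\nu>0$, and define measures on $(\tau,n)$ by
\[
d\nu_1:=K_1(N)\,d\nu,\qquad d\nu_2:=K_2(N)\,d\nu/M_2^0.
\]
We write $\nu_l(g)$ for $\int g\,d\nu_l$. For $s<\tau$ we have $K_1(N(s))=N(s)$ and $K_2(N(s))=0$. So $\nu_2$ is a probability measure, and $M_2^0,\nu_1,\nu_2$ are functions of $\Xi$ that do not depend on $h$. With $\kappa:=\nu_2(w)$, we obtain on $\{\tau<m\}$
\begin{equation}\label{eq:O}
\mathcal O:=M_2^0\,\frac{M_1}{M_2}=\alpha\tau^{-\gamma}S_j(\theta)+\nu_1(1)+\Delta,
\end{equation}
where
\[
\alpha:=\frac{\gamma w(\tau)}{\theta\kappa},\qquad\Delta:=\nu_1(w/\kappa-1).
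\]
Both $\alpha$ and $\Delta$ are functions of $(\Xi,h)$, and $1\le\kappa\le w(\tau)$. The ratio $R$ is a function of $(\Xi,\mathcal O)$ that does not involve $h$, and the law of $\Xi$ does not depend on $h$. It is enough to bound estimators that observe $(\Xi,\mathcal O)$.

We will use the following consequence of the continuity of translations and dilations in $L^1$.
\begin{quote}
(TV) Let $Z_n$ and $Z$ be independent of $\Xi$, let $Z$ have a density, and let $Z_n\to Z$ in total variation. If $\alpha_n\to1$ and $\Delta_n\to0$ in probability and both are functions of $\Xi$, then the total variation distance between $(\Xi,\alpha_nZ_n+\Delta_n)$ and $(\Xi,Z)$ tends to $0$.
\end{quote}

\emph{Step 3: $1/2\le\gamma\le1$.} On $\Omega_C$ we have $\ell\le\log(Cm)$ on $(\tau,n)$. By \eqref{eq:Im}, $w-1=\delta\ell\,(1+o(1))$ uniformly there, and $\alpha-1=O(r_m\log m)$. Since $\ell$ is nonincreasing, Lemma \ref{l:kernel}(i) and (LR) give
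\[
0\le\Lambda:=\nu_1(\ell)-\nu_1(1)\nu_2(\ell)\le\nu_1(\ell).
\]
Consequently,
\begin{equation}\label{eq:Delta}
\Delta=\kappa^{-1}\bigl\{\nu_1(w-1)-\nu_1(1)\nu_2(w-1)\bigr\}=\delta\Lambda+o\bigl(\delta\nu_1(\ell)\bigr).
\end{equation}

In Case I, $\tau\ge1$ on $\Omega_C$ for large $n$. The inequality $K_1(N)\le N$ then yields a bound that is free of the design:
\[
\nu_1(\ell)\le\int_1^mN\ell\,d\nu=I_m+O_p\Bigl(\int_1^ms^{-\gamma-1/2}\ell(s)\,ds\Bigr)=(1+o_p(1))\frac{q_m}{r_m}.
\]
Put $\lambda:=\min(1,r_m\Lambda/q_m)$. By \eqref{eq:Delta}, $\Delta/q_m=\lambda h+o_p(1)$. By \eqref{eq:Im}, $(\alpha-1)p_m=o_p(1)$. Since $\tau/j\to1$ in probability, \eqref{eq:O} becomes
\[
\mathcal O^*:=\frac{\mathcal O-\nu_1(1)-(j/\tau)^\gamma p_m}{q_m}=(1+o_p(1))Z^{(n)}+\lambda h+o_p(1).
\]
Both $o_p(1)$ terms are functions of $(\Xi,h)$.

In Case II, we have on $\Omega_C$
\[
\nu_1(\ell)\le\log(Cm)\int_{1/C}^n\min(Cs,j_m)\,\nu(ds)=O\bigl((1+p_m)\log m\bigr).
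\]
Thus $\Delta\to0$ and $\alpha\to1$ in probability, by \eqref{eq:Im} and \eqref{eq:Delta}.

\emph{Step 4: $\gamma>1$.} Put $\zeta:=\xi_{a+1}$, so that $\nu_2$ is carried by $[\zeta,n)$. We claim that on $\Omega_C$, uniformly over designs,
\begin{equation}\label{eq:conc}
\int\log(s/\zeta)\,\nu_2(ds)=O(1).
\end{equation}
If $a>n/(4C)$, then $n/\zeta\le4C^2$ and the claim is clear. Suppose $a\le n/(4C)$. By Lemma \ref{l:kernel}(i), $K_2(i)/(i-a)$ is nonincreasing for $i>a$. So (LR) bounds the left side of \eqref{eq:conc} by
\[
\int_\zeta^n(N(s)-a)\log(s/\zeta)\,\nu(ds)\Big/\int_\zeta^n(N(s)-a)\,\nu(ds).
\]
The numerator is $O(a^{1-\gamma})$, because $N(s)\le Cs$ and $\zeta\ge a/C$. On $[2Ca,4Ca]$ we have $N\ge2a$, so the denominator is at least a constant times $a^{1-\gamma}$. This proves \eqref{eq:conc}.

For $s\ge s'$ we have
\begin{equation}\label{eq:w}
1-\delta\log(s/s')\le w(s)/w(s')\le1.
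\end{equation}
Since $\delta\to0$, \eqref{eq:conc} and \eqref{eq:w} give $\kappa=w(\zeta)(1+o(1))$. Therefore
\[
\alpha=(1+o(1))\exp\bigl\{\delta(\ell(\tau)-\ell(\zeta))\bigr\}.
\]

In Case I, put $\lambda:=\min\{1,(\ell(\tau)-\ell(\zeta))/\log m\}\in[0,1]$. On $\Omega_C$ we have $\tau\to\infty$. For large $n$ it follows that $\ell(\tau)\le\log m$, that $\alpha=e^{\lambda h}(1+o(1))$, and that
\[
0\le\nu_1(1)+\Delta=\nu_1(w)/\kappa\le e^HC\gamma\int_\tau^\infty s^{-\gamma}ds\to0.
\]
Thus $\mathcal O=e^{\lambda h}\{(1+o_p(1))Z^{(n)}+o_p(1)\}$, again with error terms that are functions of $(\Xi,h)$. We put $\mathcal O^*:=\log\{(\gamma-1)\mathcal O/\gamma\}$.

In Case II, $\ell(\tau)-\ell(\zeta)\le\log(\zeta/\tau)=O(\log\log m)$ on $\Omega_C$. Hence $w(\tau)/\kappa\to1$ and $\alpha\to1$. By \eqref{eq:w}, $|w(s)/\kappa-1|\le o(1)\{1+\log(s/\tau)\}$ uniformly in $s>\tau$. Therefore
\[
|\Delta|\le o(1)\int_\tau^\infty s^{-\gamma}\{1+\log(s/\tau)\}\,ds\to0.
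\]

\emph{Step 5: conclusion.} In Case I, the variable $\lambda\in[0,1]$ is a function of $\Xi$ alone. The pair $(\Xi,\mathcal O^*)$ determines $(\Xi,\mathcal O)$ without knowledge of $h$. By Lemma \ref{l:top} and (TV), for each $h$ its total variation distance from $(\Xi,L_\gamma+\lambda h)$ tends to $0$, where $L_\gamma$ is independent of $\Xi$. Integrate over $h$ by bounded convergence, and apply Lemma \ref{l:loc} conditionally on $\Xi$. This gives \eqref{eq:bayes}.

In Case II, $\tau=O_p(1)$ and $\tau^\gamma(\mathcal O-\nu_1(1))=\alpha S_1(\theta)+\tau^\gamma\Delta$. By Lemma \ref{l:top} and (TV), the law of $(\Xi,\mathcal O)$ is within $o(1)$ of a law that does not depend on $h$. The left side of \eqref{eq:bayes} is then at most $2x/H$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:cons}}
\begin{proof}
Let $\gamma<1$. The consistency of \eqref{eq:cvar} for $F\in\mathscr D(G_\gamma)$ and intermediate $k$ (\citealp{chen}; see also \citealp[Theorem 3.1]{lp2}) means that $R\to v^\gamma$ in probability. For $\theta<1$, the integrals of $K_{a,b}(s)s^{-\theta-1}$ and $K_{c,d}(s)s^{-\theta-1}$ over $(0,\infty)$ have order $k^{1-\theta}$, while the interval $(0,1)$ contributes $1/(1-\theta)$. Hence
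\[
\varphi(\theta)=v^\theta\{1+O(k^{\theta-1}+k^{-1})\},
\]
uniformly on compact subsets of $(-\infty,1)$. Since $\varphi$ is increasing, $\grec$ is consistent. The same expansion at $\theta=\grec$ gives the last assertion of the theorem.

Let $\gamma\ge1$, so that $U$ is regularly varying with index $\gamma$. For each $\epsilon>0$, we have $X_i/U(n/k)-(i/k)^{-\gamma}\to0$ in probability, uniformly for $\epsilon k\le i\le d$. By \eqref{eq:parts}, $M_2/(kU(n/k))$ converges in probability to a positive constant, and
\[
\frac{M_1}{kU(n/k)}=\Sigma+O_p(1),\qquad\Sigma:=\frac1k\sum_{i\le k}\frac{X_i}{U(n/k)}.
\]
Here $\Sigma\to\infty$ in probability, because $\int_0^1y^{-\gamma}dy=\infty$. Potter's bounds on $\Omega_C$ show that, for every $\eta>0$, we have $k^{\gamma-1-\eta}\le\Sigma\le k^{\gamma-1+\eta}$ with probability tending to $1$. On the other hand, $\psi(\theta)$ is bounded for fixed $\theta<1$, and $\psi(\theta)\asymp k^{\theta-1}$ for fixed $\theta>1$. It follows that $P(\psi(\theta')<M_1/M_2<\psi(\theta''))\to1$ whenever $\theta'<\gamma<\theta''$ and $\theta'\ne1$. Lemma \ref{l:kernel}(ii) completes the proof.
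\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:upper}}
\begin{proof}
Write $\theta=\theta_n$ and $j=j_m$, and note that $j\le a$ for large $n$. By Condition \ref{c:design}, $P(\xi_d<m)\to1$. On this event and on $\Omega_C$, Condition \ref{c:tail} allows us to assume, after an affine transformation, that
\[
X_i=\xi_i^{-\theta}+O(\varepsilon_nm^\eta i^{-\theta-\eta}),\qquad\text{uniformly for }i\le d.
\]
Put $x_i:=\int_{i-1}^i\max(s,1)^{-\theta}ds$. Replacing $X_i$ by $x_i$ in $M_l$ gives
\[
\bar M_l(\theta):=\theta\int_1^\infty K_l(s)s^{-\theta-1}ds.
\]
By Lemma \ref{l:kernel}(ii),
\begin{equation}\label{eq:inv}
\log\psi(\grec)-\log\psi(\theta)=\log\frac{M_1}{\bar M_1(\theta)}-\log\frac{M_2}{\bar M_2(\theta)}.
\end{equation}
The mean value theorem gives $E\bigl[|\xi_i^{-\theta}-x_i|;\Omega_C\bigr]=O(i^{-\theta-1/2})$.

\emph{The denominator.} By \eqref{eq:parts}, $M_2$ is a linear combination of $X_{a+1},\dots,X_d$ whose coefficients have absolute sum $O(m)$. Since $\int K_2=\omega_nm^2/2$, we have $\bar M_2(\theta)\asymp\omega_nm^{1-\theta}$. Hence
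\begin{equation}\label{eq:den}
M_2/\bar M_2(\theta)=1+O_p\bigl((m^{-1/2}+\varepsilon_n)/\omega_n\bigr).
\end{equation}

\emph{The numerator.} Again by \eqref{eq:parts},
\begin{multline*}
M_1-\bar M_1(\theta)=\sum_{i\le j}(\xi_i^{-\theta}-x_i)\\
+O_p\Bigl(\sum_{j<i\le m}i^{-\theta-1/2}+m^{1/2-\theta}\Bigr)+O_p\Bigl(\varepsilon_nm^\eta\sum_{i\le m}i^{-\theta-\eta}\Bigr).
\end{multline*}
The first remainder is $O_p(\log\log m)$ for $\gamma=1/2$ and $o_p(1)$ otherwise, so it is $o_p(q_m)$. The second is $O_p(\varepsilon_nm^{1-\gamma})$ for $\gamma<1$, on taking $\eta<1-\gamma$. For $\gamma\ge1$ it is $O_p(\varepsilon_nm^{1/4})$, on taking $\eta=1/4$. It is therefore $o_p(q_m)$ in (i) and $O_p(q_m)$ in (ii).

The main term equals
\[
\tau^{-\theta}S_j(\theta)-\theta\int_1^js^{-\theta}ds+j(\tau^{-\theta}-j^{-\theta}).
\]
Its last summand is $O_p(j^{1/2-\theta})=o_p(q_m)$. By \eqref{eq:small} and \eqref{eq:Im},
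\[
\tau^{-\theta}S_j(\theta)=\bigl\{1+O_p(j^{-1/2}+r_m\log j)\bigr\}(p_m+q_mZ^{(n)})=p_m+q_mZ^{(n)}+o_p(q_m).
\]
For $\gamma\le1$ we have $\theta\int_1^js^{-\theta}ds=p_m+o(1)$. For $\gamma>1$, both this quantity and $\bar M_1(\theta)$ tend to $\gamma/(\gamma-1)$. In (i) we conclude that
\begin{equation}\label{eq:num}
\frac{M_1-\bar M_1(\theta)}{q_m}\xrightarrow{d}Z_\gamma\quad(\gamma\le1),\qquad\log\frac{M_1}{\bar M_1(\theta)}\xrightarrow{d}L_\gamma\quad(\gamma>1).
\end{equation}
In (ii) we conclude that $M_1-\bar M_1(\theta)=O_p(q_m)$.

\emph{Inversion.} Since $\psi$ is increasing, it is enough to know $(\log\psi)'(\vartheta)$ uniformly for $\vartheta=\gamma+O(r_m)$. As $d\le m$, \eqref{eq:deriv} shows that this derivative is $E_{1,\vartheta}\ell-E_{2,\vartheta}\ell$, where $0\le E_{2,\vartheta}\ell\le\log(m/a)$.

If $\gamma>1$, then $E_{1,\vartheta}\log s=O(1)$, and the derivative is $\log m+O(1)$. Claim (i) follows from \eqref{eq:inv}--\eqref{eq:num}.

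If $\gamma\le1$, then $s^{\vartheta-\gamma}\to1$ uniformly on $[1,m]$. Thus $\bar M_1(\vartheta)\sim\bar M:=\bar M_1(\gamma)$, which has order $m^{1-\gamma}$ for $\gamma<1$ and $\log m$ for $\gamma=1$. In (i), the error in \eqref{eq:den} is $o_p(q_m/\bar M)$. So $\bar M/q_m$ times \eqref{eq:inv} converges in distribution to $Z_\gamma$. Since $K_1(s)=s$ for $s\le a$,
\[
\bar M\,(\log\psi)'(\vartheta)=(1+o(1))I_m+O\bigl(\bar M\log(m/a)\bigr).
\]
The last term is $o(I_m)$ if $\gamma=1$ or $a/m\to1$. As $I_m\sim q_m/r_m$, claim (i) follows.

In (ii), \eqref{eq:inv} is $O_p(r_m)$. Substituting $s=my$ shows that $(\log\psi)'(\vartheta)$ converges to the expression \eqref{eq:deriv} for the limiting kernels on $(0,\infty)$. This limit is positive by (LR), which proves (ii).
\end{proof}

\noindent\textbf{Proof of Corollary \ref{c:exact}}
\begin{proof}
With the design \eqref{eq:design}, Theorem \ref{t:upper}(i) applies along every sequence with $|\theta_n-\gamma|\le Hr_m$ and $F_n\in\mathscr P_{n,m}(\theta_n)$. Since $L_\gamma$ has a density, the worst-case coverage probability of $\grec-zr_m$ tends to $P(|L_\gamma-z|\le x)=Q_\gamma(x)$. Theorem \ref{t:lower} gives the opposite inequality.
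\end{proof}

\noindent\textbf{Proof of Corollary \ref{c:orig}}
\begin{proof}
For these designs, \eqref{eq:cvar} solves $\psi(\theta)=M_1/M_2$ on $(-\infty,1)$ once the lower limit $1$ in the definition of $\psi$ is replaced by $0$. The modified function is again increasing. In the proof of Theorem \ref{t:upper}(i), the change adds $\theta/(1-\theta)$ to $\bar M_1(\theta)$ and alters $\bar M(\log\psi)'$ by $O(\log m)=o(I_m)$. The limit is therefore shifted by $-\lim\gamma/\{(1-\gamma)q_m\}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:four}}
\begin{proof}
The numerator of the ratio is the mean of $X_i$ over $k<i\le2k$ minus the mean over $2k<i\le4k$. This equals $\int_1^4K'(t)X_{\lceil kt\rceil}dt$, and the denominator is the same expression with $2k$ in place of $k$. After division by $\sigma_n$, both converge in probability to positive constants. By Condition \ref{c:tail}, replacing $X_i$ by $h_{\theta_n}(\xi_i/m)$ changes the estimator by $O_p(\varepsilon_n)$. By affine invariance, we may then use $h_{\theta_n}(\Gamma_i/k)$ instead.

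Donsker's theorem gives $W_k(t):=(kt-\Gamma_{\lceil kt\rceil})/\sqrt k\Rightarrow W(t)$. Uniformly on $[1,8]$,
\[
h_{\theta_n}(\Gamma_{\lceil kt\rceil}/k)=h_{\theta_n}(t)+k^{-1/2}t^{-\gamma-1}W_k(t)+o_p(k^{-1/2}).
\]
Put $J_n:=\int_1^4K(t)t^{-\theta_n-1}dt$. Up to $o_p(k^{-1/2})$, the numerator and $2^{\theta_n}$ times the denominator are
\[
J_n+\frac1{\sqrt k}\int_1^4K'(t)t^{-\gamma-1}W_k(t)\,dt\quad\text{and}\quad J_n+\frac1{2\sqrt k}\int_1^4K'(t)t^{-\gamma-1}W_k(2t)\,dt.
\]
Taking logarithms proves both claims.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{c:hall}}
\begin{proof}
Integrating the derivative of the quantile function shows that $F_n\in\mathscr H(\theta_n)$ satisfies Condition \ref{c:tail} with $\varepsilon_n=(m/n)^\beta$. Use a proportional three-level design. For $\gamma<1$, take $m\asymp n(r_n^*)^{1/\beta}$. Then $r_m\asymp\varepsilon_n\asymp r_n^*$, and Theorem \ref{t:upper}(ii) applies. For $\gamma\ge1$, and for $\widetilde\gamma_{n,k}$, take $m=[n^{2\beta/(1+2\beta)}]$ and apply Theorems \ref{t:upper}(i) and \ref{t:four}.

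For the lower bound, the distribution \eqref{eq:alt} has the form required in $\mathscr H(\theta)$, with
\[
0\le g(y)=\delta\max\{\log(ny/m),0\}\le\beta^{-1}\delta(n/m)^\beta y^\beta.
\]
It belongs to $\mathscr H(\theta)$, together with its increasing affine images, whenever $\delta\le\beta B(m/n)^\beta$. Given $\epsilon>0$, choose $x'$, $D$ and $H'$ such that the right side of \eqref{eq:bayes}, with $(x',H')$ in place of $(x,H)$, is below $\epsilon$. For $\gamma<1$, take $m=\lceil C'n(r_n^*)^{1/\beta}\rceil$ with $C'$ large. For $\gamma\ge1$, take $m=n$. In both cases $r_m\asymp r_n^*$, and $H'r_m\le\beta B(m/n)^\beta$ for large $n$. For all small $x$ and large $H$, we eventually have $xr_n^*\le x'r_m$ and $Hr_n^*\ge H'r_m$. Lemma \ref{l:adapt} and \eqref{eq:bayes} then bound the upper limit in the corollary by $\epsilon$.
\end{proof}

\end{document}
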